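# Confidence Interval Based Algorithms Are Nearly Optimal Among Black-Box Algorithms for Grouped Monotone MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a computationally efficient learner can gain by abandoning confidence intervals in fixed confidence identification. There are $K$ Gaussian arms, split into disjoint groups of size at most $k$. The value of a group is a monotone Lipschitz function of its means, and the learner must find the unique best group. In this setting, confidence interval based algorithms can miss the information theoretic lower bound by a factor of order $k$.

We prove that general-purpose efficient algorithms recover little of this loss. On every instance and for every error probability $\delta\le1/16$, a sound algorithm that accesses the value functions only through $Q$ evaluations on average saves at most a factor $O(\log(2Q)\log(2k))$ over the confidence interval benchmark. This factor cannot be improved in general. Once $\log(1/\delta)$ exceeds $K\log K$ plus a logarithmic term, every such algorithm can also be converted into a confidence interval based one with logarithmic overheads. Finally, assume the non-uniform exponential time hypothesis. We show that a given polynomial time algorithm obeys a similar lower bound on some equivalent description of every explicit game with polynomially bounded parameters.

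## 1 Introduction

In best arm identification (BAI) for multi-armed bandits (MABs), a learner samples unknown reward distributions in order to find the largest mean. Many decisions depend on several means at once. The value of a move in a game is a minimax combination of leaf means, and the performance of a system is a function of the means of its components. The learner then pulls arms, but must identify the best *action* (Huang et al. 2017; Kaufmann and Koolen 2017).

In the *fixed confidence* setting, the answer may be wrong with probability at most $\delta$. Two families of algorithms dominate the literature:

(i) algorithms that stop when per-arm confidence intervals determine the answer, and

(ii) algorithms that stop by a generalized likelihood ratio (GLR) test.

The first family includes LUCB (Kalyanakrishnan et al. 2012) and its extension LUCB-micro (Huang et al. 2017). For any monotone value map, their stopping test takes two evaluations of the map. For classical Gaussian BAI, Kejriwal, Karamchandani, and Nair (2025) showed that LUCB is asymptotically within an explicit constant factor of the lower bound. Their analysis centres on the point at which the intervals separate. No such constant exists for structured problems, where per-arm estimation can lose a factor linear in the number of arms (see Chen et al. 2017, and Section 5).

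The second family includes Track & Stop (Garivier and Kaufmann 2016) and game based methods (Degenne, Koolen, and Ménard 2019). These attain the lower bound as $\delta\downarrow0$, but they must optimize over all instances with a different answer. Efficient implementations are known for particular structures, such as linear combinatorial objectives (Tzeng et al. 2023) and thresholding on trees (Nameki et al. 2026).

In this paper, we show that confidence intervals are nearly optimal, instance by instance, once computation is counted. We consider Gaussian arms and monotone Lipschitz values that depend on disjoint groups of arms. Let $T_{\rm CI}\log(1/\delta)$ be the cost of the cheapest intervals that determine the answer.

- For $\delta\le 1/16$, no sound algorithm using $Q$ black-box evaluations improves on this cost by more than $O(\log(2Q)\log(2k))$, on any instance (Theorem 2).
- For sufficiently small $\delta$, the points that such an algorithm evaluates reveal which intervals to build. This converts it into a confidence interval based algorithm (Theorem 3).
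- The permitted saving is attained on an explicit instance, for $Q$ ranging from polynomial to exponential in $k$ (Theorem 4).
- Under the non-uniform exponential time hypothesis, a similar lower bound holds for polynomial time algorithms that read an explicit game. It applies to the worst description of each game, when the parameters are polynomially bounded (Theorem 5).

Computational hardness in bandit learning is known for specially constructed classes (Brukhim et al. 2025). We know of no earlier bound of this kind that holds on every instance and identifies confidence intervals as the benchmark.

The closest ideas come from complexity theory. The relation between $T_{\rm CI}$ and the usual lower bound parallels that between ordinary and randomized certificate complexity (Aaronson 2008). Certificates for black-box monotone functions are studied, without noise, by Blanc et al. (2022) and Gupta and Manoj (2022). Our random perturbation is a multiscale form of the fact that random restrictions eliminate wide clauses (Beame and Pitassi 1996), with exponential scalings as in Andoni (2017). The reduction for Theorem 5 is in the spirit of Umans (1999). It uses sample compression (Littlestone and Warmuth 1986) and hashing by primes (Fredman, Komlós, and Szemerédi 1984).

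Section 2 sets up the problem. Sections 3 and 4 treat black-box and polynomial time algorithms, respectively, and Section 5 gives examples. Complete proofs are in the supplementary material.

## 2 Problem Formulation

There are $K$ arms, and pulls of arm $i$ yield independent $\mathcal N(\mu_i,1)$ rewards. The arms are partitioned into known nonempty groups $S_1,\dots,S_m$, one per action. We assume $m\ge2$ and put $k=\max_a|S_a|$.

Action $a$ has value $f_a(\mu)$. The map $f=(f_1,\dots,f_m)$ is *admissible* if each $f_a:\mathbb R^K\to\mathbb R$ depends only on the coordinates in $S_a$, is nondecreasing, and is 1-Lipschitz in the supremum norm. Examples include averages, quantiles and values of games. Classical BAI is the case $f_a(\mu)=\mu_a$.

Throughout, action 1 denotes the best action at $\mu$, which is assumed unique. We write $L=\log(1/\delta)$. The number of pulls until termination is $t(\delta)$, taken to be infinite if the run does not terminate. Vector inequalities are coordinatewise. Except in Theorem 5, $C$ denotes a universal constant that may change between occurrences.

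At each step, a *black-box algorithm* pulls an arm, evaluates $f(x)$ exactly at a point $x$ of its choice, or terminates with an action. It may randomize, and its other computation is unrestricted. By convention, each run begins with an evaluation. The algorithm is sound, or *$\delta$-PC*, if for every admissible map and every mean vector it outputs a suboptimal action with probability at most $\delta$.

Let $N_i$ and $\hat\mu_i$ be the pull count and empirical mean of arm $i$. Define
$$w(N)=\sqrt{\frac{2\log(4KN^2/\delta)}{N}},\qquad LCB_i=\hat\mu_i-w(N_i),\qquad UCB_i=\hat\mu_i+w(N_i).$$
An algorithm is *confidence interval based* if it outputs $a$ only when all arms have been pulled and
$$f_a(LCB)\ge f_b(UCB)\quad\text{for all }b\ne a.\tag{1}$$
This is the stopping test of LUCB-micro. All such algorithms are $\delta$-PC, because the probability that any interval ever misses its mean is at most $\pi^2\delta/12$.

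A half-width $r_i$ requires about $2L/r_i^2$ pulls. We therefore set $\operatorname{cost}(r)=\sum_i2/r_i^2$ and
$$T_{\rm CI}=\inf\big\{\operatorname{cost}(r):\ r\in(0,\infty)^K,\ f_1(\mu-r)\ge f_b(\mu+r)\ \text{for all }b\neq1\big\}.\tag{2}$$

### 2.1 Lower Bound

The standard benchmark ignores computation. Let $\mathrm{Alt}$ be the set of mean vectors at which action 1 is suboptimal, and let $\Sigma_K$ be the probability simplex.

**Theorem 1** (Garivier and Kaufmann 2016; see Huang et al. 2017 for structured values). *Any family of $\delta$-PC algorithms satisfies $\liminf_{\delta\to0}\mathbb E\,t(\delta)/L\ge T^*$, where*
$$\frac1{T^*}=\sup_{\omega\in\Sigma_K}\ \inf_{\lambda\in\mathrm{Alt}}\ \sum_i\omega_i\frac{(\mu_i-\lambda_i)^2}{2}.$$

## 3 A Black-Box View of Confidence Intervals

### 3.1 The Planned LUCB Algorithm

We first describe how to turn a black-box algorithm $\mathcal A$ into a confidence interval based one. Write $\|v\|_a=\max_{i\in S_a}|v_i|$, and let $v_+$ be the coordinatewise positive part. Evaluations on a finite set $X$ give the envelopes
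$$\underline f^X_a(y)=\max_{x\in X}\{f_a(x)-\|(x-y)_+\|_a\},\qquad \overline f^X_a(y)=\min_{x\in X}\{f_a(x)+\|(y-x)_+\|_a\}.$$
Both are nondecreasing, and $\underline f^X_a\le f_a\le\overline f^X_a$.

**Algorithm 1: Planned LUCB**

The inputs are $\delta$ and $\mathcal A$. Set $J=\lceil16\log(8m)\rceil$. For phases $j=1,2,\dots$, put $n_j=K2^j$ and do the following.

1. Run $J$ independent copies of $\mathcal A$ on fresh pulls. Abort a copy if it requests more than $n_j/J$ pulls. Let $X$ be the set of points that the copies evaluated.
2. Pull every arm $2^j$ times. Let $\tilde\mu$ be the empirical means of all pulls so far.
3. Call $(a,r)$ a *plan* if $r>0$ and $\underline f_a^X(\tilde\mu-r)\ge\overline f_b^X(\tilde\mu+r)$ for all $b\ne a$. If plans exist, choose one with cost within $1/L$ of the infimum, and pull each arm $i$ another $\lceil 2n_j/(r_i^2\operatorname{cost}(r))\rceil$ times.
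4. If (1) holds for some action, return it.

The recommendations of $\mathcal A$ are never used, and Step 3 needs no further evaluations. If $f$ is fully known, we can omit Step 1 and replace both envelopes by $f$. We call this *exact planning*.

### 3.2 Heuristic Calculations

The following calculation only motivates the formal results.

Fix a separation point $c$ below $f_1(\mu)$. An evaluation showing that $f_1(\mu-r)\ge c$ certifies the same inequality on the orthant above $\mu-r$. Outside the certified orthants, $f_1$ could dip below $c$ without the algorithm knowing. The rewards must therefore rule out all such mean vectors.

Suppose that every certifiable orthant has cost at least $B$. Suppose also, for now, that all its half-widths are $\Delta$ or $\infty$. It then constrains at least $B\Delta^2/2$ arms. Lower each mean by slightly more than $\Delta$, independently with probability $2\ell/(B\Delta^2)$.

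- The perturbed vector stays in a given orthant with probability at most $e^{-\ell}$. For $\ell\approx\log Q$, it escapes all $Q$ orthants.
- A pull of any arm gives about $\ell/B$ units of information about the perturbation, on average.

Hence about $BL/\ell$ pulls are necessary. In general the half-widths vary, and we must perturb at about $\log(k/\ell)$ scales simultaneously. This suggests that the largest possible saving is
$$G(\ell)=\ell\log(1+k/\ell).$$
For $\ell\ge1$, we have $\log 2\le G(\ell)\le\min\{k,\ \ell\log(2k)\}$.

### 3.3 Formal Results for Black-Box Algorithms

We first record that (2) describes confidence interval based algorithms up to constants.

**Proposition 1.** *(a) If $\delta\le1/(324K)$, every confidence interval based algorithm has $\mathbb E\,t(\delta)\ge T_{\rm CI}L/32$.*

*(b) If $L\ge K\log K+\log(1+T_{\rm CI})$, Algorithm 1 with exact planning has $\mathbb E\,t(\delta)\le C(T_{\rm CI}L+K)$.*

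Our main result extends the lower bound to all black-box algorithms, including those tailored to the instance.

**Theorem 2.** *Let $f$ be admissible, let $\mu$ have a unique best action, and let $\delta\le1/16$. If a $\delta$-PC black-box algorithm makes at most $Q$ evaluations in expectation on $(f,\mu)$, then*
$$\mathbb E\,t(\delta)\ \ge\ \frac{T_{\rm CI}\,\log(1/\delta)}{16\,G(\ell)},\qquad \ell=\log(16Q).$$

**Remark 1.** For exponentially large $Q$, the quantity $G(\ell)$ is of order $k$, so there is no conflict with the asymptotic optimality of GLR methods. Theorem 2 also does not restrict an algorithm that only needs to be correct for one known map.

Exact planning can be expensive. Even without noise, finding a smallest certificate can take exponentially many evaluations (Gupta and Manoj 2022). The next result shows that confidence intervals remain competitive when the evaluations used for planning are counted.

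**Theorem 3.** *In the setting of Theorem 2, let $\mathcal A$ be a $\delta$-PC black-box algorithm with $\bar t$ expected pulls and at most $Q$ expected evaluations on $(f,\mu)$. Suppose that $L\ge K\log K+\log(1+\bar t)$. Then Algorithm 1 satisfies*
$$\mathbb E\,t(\delta)\le C\big[(G(\ell)+\log m)\,\bar t+K\big],$$
*and it makes at most $CQ\log m\,\log(2+\bar t)$ evaluations in expectation.*

Both theorems follow from one lemma. For each action, consider the best bound on its value that the evaluated points certify within a given cost. If the typical bounds for action 1 and a challenger fail to separate, we hide a dip in $f_1$ and a bump in the challenger's value at a random location. The algorithm is unlikely to evaluate $f$ there, and it has too few rewards to exclude that location. This contradicts soundness.

The factor $G(\ell)$ has the correct order.

**Theorem 4.** *For each $k\ge2$, there is an instance with two actions, $K=k+1$ arms and $T_{\rm CI}=2$ that has the following property. Whenever $k^2\le L\le e^\ell$ and $\ell\le k/256$, some $\delta$-PC black-box algorithm makes at most $Ce^{2\ell}$ evaluations in expectation on this instance, and has*
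$$\mathbb E\,t(\delta)\le C\,T_{\rm CI}L/G(\ell).$$

## 4 A Polynomial Time Variant of the Lower Bound

We now let the algorithm read a complete description of $f$. A *game* assigns a rooted directed acyclic graph to each action $a$. Each internal node computes the minimum, the maximum, or a rational convex combination of its children. Each leaf is a rational constant, or $x_i$ plus a rational constant for some $i\in S_a$. The root computes $f_a(x)$, so every game defines an admissible map. Its *size* is the bit length of its description.

A *polynomial time algorithm* is a probabilistic Turing machine that receives a game and $\delta\in\{2^{-4},2^{-5},\dots\}$. It can pull arms and read binary digits of the rewards. At every moment, its running time so far is bounded by a fixed polynomial in the game's size, $L$, and the number of pulls so far. It is $\delta$-PC if it errs with probability at most $\delta$ on every game and mean vector.

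We use the following non-uniform form of the exponential time hypothesis (Impagliazzo and Paturi 2001).

**Assumption 1.** There is $\gamma>0$ such that, for all sufficiently large $\nu$, deciding satisfiability of 3-CNF formulas in $\nu$ variables requires Boolean circuits of size at least $2^{\gamma\nu}$.

### 4.1 Heuristic Calculations

An explicit game cannot hide a single dip, but it can hide whether any of a large family of dips is present. Split the variables of a formula into $p$ blocks of about $p\log_2 n$ bits. Give each possible block value some random perturbations, in a table of size $n^{O(p)}$. For each satisfying assignment, place dips at the coordinatewise maxima of $p$ corresponding perturbations.

A certifiable orthant contains fewer than $2k$ table entries. So at any point where a dip could matter, only $(2k)^p$ assignments are relevant, and a game of size $n^{O(p)}$ can test them all. Yet deciding whether any dip exists takes time $n^{\gamma p^2}$. For large $p$, the algorithm must exclude the dips by sampling.

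### 4.2 Formal Results for Polynomial Time Algorithms

**Theorem 5.** *Suppose that Assumption 1 holds. For every $\delta$-PC polynomial time algorithm $\mathcal A$ and every $d\ge1$, there are constants $s$ and $C$ such that the following holds for all $n\ge C$.*

*Let $\Gamma$ be any game, and let $\mu$ be a rational mean vector with a unique best action. Suppose that $K$, the size of $\Gamma$, and the bit length of $\mu$ are at most $n$. Suppose also that $1/n\le T_{\rm CI}\le n$ and $L\le n^{ds}$. Then there is a game $\Gamma'$ of size at most $n^s$, with exactly the same value map as $\Gamma$, on which $\mathcal A$ satisfies*
$$\mathbb E_\mu\,t(\delta)\ \ge\ \frac{T_{\rm CI}\,\log(1/\delta)}{C\,\log n\,\log(2k)}.$$

The games $\Gamma$ and $\Gamma'$ pose the same statistical problem. Consequently, any guarantee for $\mathcal A$ that depends only on $(f,\mu,\delta)$ obeys this bound. The parameter $d$ allows $L$ to be any prescribed polynomial in the size bound $n^s$.

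## 5 Examples and Discussion

**Classical BAI.** If $\mu_1>\mu_2\ge\dots\ge\mu_K$, then
$$T_{\rm CI}=\min_{\mu_2<c<\mu_1}\sum_i\frac{2}{(\mu_i-c)^2}.$$
The almost sure bounds of Kejriwal, Karamchandani, and Nair (2025) for LUCB and LUCB Greedy equal this sum at their respective separation points. Here $k=1$, and Theorem 2 reduces to optimality up to a constant.

**Medians.** Take two groups of odd size $k$, each valued at its median. All means are $\Delta>0$ in the first group and $0$ in the second. Separation at $c$ requires $(k+1)/2$ half-widths of at most $\Delta-c$ in the first group, and as many of at most $c$ in the second. Thus $T_{\rm CI}=8(k+1)/\Delta^2$.

In Theorem 1, uniform weights are optimal by concavity and symmetry. The infimum is approached by moving $(k+1)/2$ means of each group to $\Delta/2$. This gives $T^*=16k/((k+1)\Delta^2)$, so $T_{\rm CI}\ge kT^*/2$. Since $G(\ell)\le\sqrt{k\ell}$, Theorem 2 shows that a black-box algorithm with $\mathbb E\,t(\delta)\le\rho T^*L$ needs
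$$Q\ge\tfrac1{16}\exp\big(k/(1024\rho^2)\big).$$

**Shared arms.** The disjointness of the groups cannot simply be dropped. With one shared arm, take $f_1(x)=x+\epsilon$ and $f_2(x)=x$, so that $T_{\rm CI}=8/\epsilon^2$. A black-box algorithm can locate the mean in a unit interval with $O(L)$ pulls. It can then verify $f_1(x)\ge f_2(x+\epsilon)$ on an $\epsilon$-grid of that interval, using $O(1/\epsilon)$ evaluations.

## References

Aaronson, S. 2008. Quantum certificate complexity. *Journal of Computer and System Sciences*, 74(3).

Adleman, L. 1978. Two theorems on random polynomial time. In *FOCS*.

Andoni, A. 2017. High frequency moments via max-stability. In *ICASSP*.

Beame, P.; and Pitassi, T. 1996. Simplified and improved resolution lower bounds. In *FOCS*.

Blanc, G.; Koch, C.; Lange, J.; and Tan, L.-Y. 2022. The query complexity of certification. In *STOC*.

Brukhim, N.; Pacchiano, A.; Dudik, M.; and Schapire, R. 2025. On the hardness of bandit learning. arXiv:2506.14746.

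Chen, L.; Gupta, A.; Li, J.; Qiao, M.; and Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*.

Degenne, R.; Koolen, W. M.; and Ménard, P. 2019. Non-asymptotic pure exploration by solving games. In *NeurIPS*.

Fredman, M. L.; Komlós, J.; and Szemerédi, E. 1984. Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31(3).

Garivier, A.; and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In *COLT*.

Gupta, M.; and Manoj, N. S. 2022. An optimal algorithm for certifying monotone functions. ECCC TR22-044.

Huang, R.; Ajallooeian, M. M.; Szepesvári, C.; and Müller, M. 2017. Structured best arm identification with fixed confidence. In *ALT*.

Impagliazzo, R.; and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2).

Kalyanakrishnan, S.; Tewari, A.; Auer, P.; and Stone, P. 2012. PAC subset selection in stochastic multi-armed bandits. In *ICML*.

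Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1).

Kaufmann, E.; and Koolen, W. M. 2017. Monte-Carlo tree search by best arm identification. In *NeurIPS*.

Kejriwal, K.; Karamchandani, N.; and Nair, J. 2025. On the asymptotic optimality of confidence interval based algorithms for fixed confidence MABs. In *AAAI*.

Littlestone, N.; and Warmuth, M. 1986. Relating data compression and learnability. Technical report, UC Santa Cruz.

Nameki, S.; Nakamura, A.; Komiyama, J.; and Tabata, K. 2026. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.

Tzeng, R.-C.; Wang, P.-A.; Proutiere, A.; and Lu, C.-J. 2023. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. In *NeurIPS*.

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*.

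# Supplementary Material

## A Preliminaries

For $r\in\mathbb R^{S_a}$, define $g_a(r)$ by
$$g_1(r)=f_1(\mu-r),\qquad g_b(r)=-f_b(\mu+r)\quad(b\ne1).$$
Vectors are restricted to the relevant group where necessary. Admissibility is equivalent to each $g_a$ being nonincreasing and 1-Lipschitz. In particular,
$$g_a(z)\ge g_a(r)-\|(z-r)_+\|_a.\tag{3}$$
The constraints in (2) read $g_1(r)+g_b(r)\ge0$.

**Lemma 1.** *Fix an algorithm, its input map, and $\delta\le1/16$. Let $\mathcal E$ be an event determined by the run, on which the run terminates. If $\mathbb P_\lambda(\mathcal E)\le\delta$, then the final pull counts satisfy*
$$\sum_i\mathbb E_\mu[N_i]\,\frac{(\mu_i-\lambda_i)^2}{2}\ \ge\ \Big(\mathbb P_\mu(\mathcal E)-\frac14\Big)L.$$

*Proof.* For runs of bounded length, the left side is at least the binary relative entropy $\mathrm{kl}(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E))$ (Kaufmann, Cappé, and Garivier 2016, Lemma 1). Now use $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$ and $\log2\le L/4$. The general case follows by truncating the run and passing to the limit. ∎

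For an action $a$ and a budget $B>0$, define the nonempty compact set
$$R_a(B)=\big\{r\in(0,\sqrt{4k/B}\,]^{S_a}:\ \operatorname{cost}(r)\le B\big\}.$$
Given $\ell\ge1$, define a positive random vector $Z=(Z_i)_{i\in S_a}$ by
$$\frac2{Z_i^2}=\frac B{2k}+\frac B{2\ell}\,\xi_i,\tag{4}$$
where the $\xi_i$ are independent standard exponentials. Below, an *orthant* is a set $\{z:z_i<y_i\text{ for all }i\in S_a\}$, written $\{z<y\}$.

**Lemma 2.** *(i) We have $Z_i^2/2\le2k/B$ and $\mathbb E[Z_i^2/2]\le2G(\ell)/B$.*

*(ii) If $\{z<y\}$ is disjoint from $R_a(B)$, then $\mathbb P(Z\le y)\le e^{-\ell}$.*

*Proof.* (i) By (4), $Z_i^2/2=(2\ell/B)/(\xi_i+\ell/k)$, which gives the first bound. A standard exponential stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E[1/(\xi_i+\ell/k)]\le\log(1+k/\ell)$.

(ii) We may assume $y>0$. Put $s_i=\max\{2/y_i^2,\ B/(2k)\}$. If $\sum_is_i<B$, then slightly larger numbers $s_i'$ give a point $r_i=\sqrt{2/s_i'}$ that lies in both the orthant and $R_a(B)$. So $\sum_is_i\ge B$. Since $|S_a|\le k$,
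$$\mathbb P(Z\le y)=\exp\Big(-\frac{2\ell}B\sum_{i\in S_a}\Big(s_i-\frac B{2k}\Big)\Big)\le e^{-\ell}.\qquad∎$$

## B Proof of Theorem 2

We may assume that $\bar t=\mathbb E\,t(\delta)$ is finite, so the run terminates almost surely. Let $t_a$ be the expected number of pulls in $S_a$. Put $\ell=\log(16Q)$ and $G=G(\ell)$.

Let $X$ be the random set of evaluated points. Define $g_1^X(r)=\underline f_1^X(\mu-r)$ and $g_b^X(r)=-\overline f_b^X(\mu+r)$ for $b\neq1$. Then
$$g_a^X(r)=\max_\rho\{g_a(\rho)-\|(r-\rho)_+\|_a\}\le g_a(r).\tag{5}$$
Here $\rho$ ranges over $\mu-X$ if $a=1$, and over $X-\mu$ otherwise.

**Lemma 3.** *Choose positive budgets $B_a\ge16Gt_a/L$, and set $V_a=\max_{r\in R_a(B_a)}g_a^X(r)$. There are deterministic numbers $c_a$ such that*
$$\mathbb P_\mu(V_a\ge c_a)\ge\tfrac18\ \text{ for all }a,\qquad c_1+c_b\ge0\ \text{ for all }b\ne1.$$

*Proof.* Let $c_a$ be a $7/8$-quantile of $V_a$. Thus $\mathbb P_\mu(V_a\ge c_a)\ge1/8$ and $\mathbb P_\mu(V_a>c_a)\le1/8$. Suppose that $c_1+c_b<0$ for some $b\neq1$.

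For a positive vector $z$ on $S_1\cup S_b$, let $\lambda^z$ equal $\mu-z$ on $S_1$, $\mu+z$ on $S_b$, and $\mu$ elsewhere. Define an admissible map $f^z$ by replacing $g_a$, for $a\in\{1,b\}$, with
$$g_a^z(r)=\min\{g_a(r),\ c_a+\|(z-r)_+\|_a\}.$$
Then $f_1^z(\lambda^z)\le c_1<-c_b\le f_b^z(\lambda^z)$. So action 1 is a wrong answer on $(f^z,\lambda^z)$.

For the run with input $f$, let $\mathcal E_z$ be the event that the output is 1 and $g_a^X(z)\le c_a$ for both $a\in\{1,b\}$. By (5), the maps $f$ and $f^z$ agree on $X$ on this event. With the same rewards and internal randomness, the run with input $f^z$ is then identical. Soundness gives $\mathbb P_{\lambda^z}(\mathcal E_z)\le\delta$.

Now draw $Z$ independently of the run, using (4) with budget $B_a$ on each of the two groups. For each $\rho$ in (5), the set
$$\{z:\ g_a(\rho)-\|(z-\rho)_+\|_a>c_a\}$$
is either empty or the orthant $\{z<\rho+(g_a(\rho)-c_a)\mathbf 1\}$. If $V_a\le c_a$, this set is disjoint from $R_a(B_a)$. Lemma 2(ii) and a union bound over $X$ therefore give
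$$\mathbb E_Z\,\mathbb P_\mu(\mathcal E_Z)\ge1-\delta-\tfrac28-2Qe^{-\ell}\ge\tfrac9{16}.$$
Apply Lemma 1 for each $z$, and average using Lemma 2(i). This yields
$$\frac{2Gt_1}{B_1}+\frac{2Gt_b}{B_b}\ge\frac{5L}{16}.$$
By the choice of budgets, the left side is at most $L/4$, a contradiction. ∎

To prove Theorem 2, take $B_a=16Gt_a/L+\eta$ with $\eta>0$. Each event $\{V_a\ge c_a\}$ has positive probability, and $g_a\ge g_a^X$. Hence each $R_a(B_a)$ contains a point at which $g_a\ge c_a$.

The groups are disjoint, so these points concatenate to a vector that is feasible in (2). Thus $T_{\rm CI}\le16G\bar t/L+m\eta$. Let $\eta\downarrow0$. ∎

## C Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Apply Lemma 3 to $\mathcal A$ with $B_a=(16Gt_a+1/m)/L$. Set
$$T=\sum_aB_a=\frac{16G\bar t+1}L,\qquad \epsilon=\frac{\sqrt{2/T}}{16},\qquad D=(G+\log m)\bar t+K.$$
Let $j_0$ be the first phase from which onwards
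$$n_j\ge\max\big\{16J\bar t,\ \ 256\,TK\log(16K),\ \ 20\,T\log(256Kn_j^2/\delta)\big\}.\tag{6}$$
We have $TL\le16D$ and $D\le2K(1+\bar t)$. The hypothesis on $L$ gives $K\log K\le L$ and $\log D\le L$. So (6) holds whenever $n_j$ exceeds a large enough universal multiple of $D$, and $n_{j_0}\le CD$.

*Two good events.* Let $H_j$ be the event that, for the set $X$ of phase $j$, some $r^*$ of cost at most $T$ satisfies
$$\underline f_1^X(\mu-r^*)\ge\overline f_b^X(\mu+r^*)\quad\text{for all }b\ne1.$$
For $j\ge j_0$, a copy of $\mathcal A$ is aborted with probability at most $1/16$, by Markov's inequality. So for each $a$, a copy finishes with $V_a\ge c_a$ with probability at least $1/16$. The envelopes only improve as points are added. Conditionally on earlier phases, $H_j$ therefore fails with probability at most $m(15/16)^J\le1/8$.

Give each arm an infinite reward sequence. Let $F_j$ be the event that, for every arm and every $N\ge2^j$, the average of its first $N$ rewards is within $\epsilon$ of its mean. These events increase with $j$. The maximal inequality for the Gaussian exponential martingale gives
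$$\mathbb P(F_j^c)\le2Ke^{-2^j\epsilon^2/2}=2Ke^{-2^j/(256T)}.$$

*Termination.* Suppose that $j\ge j_0$ and that $F_j\cap H_j$ holds. Every $r_i^*$ is at least $\sqrt{2/T}=16\epsilon$, so $(1,r^*/2)$ is a plan. The chosen plan $(a,r)$ thus has cost at most $4T+1/L\le5T$. In particular, $r_i\ge4\epsilon$ for all $i$.

Phase $j$ uses at most $4n_j$ pulls. Hence at Step 4,
$$\frac{2n_j}{5Tr_i^2}\le N_i\le8n_j.$$
By (6), $w(N_i)\le r_i/2$. Also $|\hat\mu_i-\tilde\mu_i|\le2\epsilon\le r_i/2$. Therefore $LCB\ge\tilde\mu-r$ and $UCB\le\tilde\mu+r$. The definition of a plan now implies (1).

*Expectations.* Suppose that the algorithm survives phase $j_0+h$. Then either $F_{j_0+\lfloor h/2\rfloor}$ fails, or $H_j$ fails for every $j$ from $j_0+\lfloor h/2\rfloor$ to $j_0+h$. By (6), the probability of this is at most
$$2K(16K)^{-2^{\lfloor h/2\rfloor}}+8^{-h/2}\le2\cdot8^{-h/2}.$$
Since $\sqrt8>2$, the expected number of pulls is at most $Cn_{j_0}\le CD$. The expected number of phases is at most $j_0+C\le C\log(2+\bar t)$. Given the past, each phase uses at most $JQ+2$ evaluations in expectation. ∎

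**Proof of Proposition 1.** For (b), repeat the preceding proof with $T=T_{\rm CI}+1/L$ and $D=T_{\rm CI}L+K$, omitting the first term in (6). Now $H_j$ always holds, $TL\le D$, and $\log D\le2L$.

For (a), the probability that some empirical mean ever deviates from its mean by more than $\frac34w(N_i)$ is at most
$$2K\sum_{N\ge1}\Big(\frac{\delta}{4KN^2}\Big)^{9/16}\le18K(36K)^{-9/8}\le\frac12.$$
Outside this event, suppose that the algorithm terminates, and put $r_i=w(N_i)/4$. Then $LCB\le\mu-r$ and $UCB\ge\mu+r$. By (1), the output is action 1 and $r$ is feasible in (2). Thus $T_{\rm CI}\le\operatorname{cost}(r)\le16\,t(\delta)/L$. ∎

## D Proof of Theorem 4

*The instance.* Let $S_1=\{1,\dots,k\}$, $S_2=\{K\}$, $\mu=0$ and $f_2\equiv0$. For $r\in(0,\infty)^k$, put $h(r)=(\sum_ir_i^{-2})^{-1/2}$. Extend $h$ continuously by zero where a coordinate vanishes, and set
$$f_1(x)=1-h\big((-x)_+\big).$$
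The partial derivatives of $h$ are $(h/r_i)^3\ge0$. Their sum is at most $\sum_i(h/r_i)^2=1$, so $f$ is admissible. Moreover, $f_1(-r)\ge0$ exactly when $\sum_{i\le k}r_i^{-2}\ge1$. Hence $T_{\rm CI}=2$.

*The algorithm.* Put $G=G(\ell)$ and
$$\beta=K+2\log(4/\delta),\qquad N=\Big\lceil\frac{4096\,e\,\beta}{kG}\Big\rceil,\qquad M=\lceil e^\ell\log(4/\delta)\rceil.$$
Pull each arm $N$ times. Using fresh independent standard exponentials each time, generate $M$ points $y$ by
$$y_i=\hat\mu_i-\sqrt{\frac{2\beta\xi_i}{N\ell}}\quad(i\le k),\qquad y_K=\hat\mu_K+\sqrt{\frac{2\beta}N}.$$
Output 1 if $f_1(y)\ge f_2(y)$ at all $M$ points. Otherwise, discard the data and run a fallback. For $j=0,1,\dots$, the fallback brings every arm to $2^j$ pulls and tests (1), with $\delta/2$ in place of $\delta$.

*Soundness.* Consider any admissible map and any mean vector $\mu$. The variable $U=\sum_iN(\hat\mu_i-\mu_i)^2/2$ satisfies $\mathbb Ee^{U/2}=2^{K/2}$. So $\mathbb P(U>\beta)\le\delta/4$.

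Condition on rewards with $U\le\beta$. Then $y_K\ge\mu_K$. Each generated point satisfies $y_i\le\mu_i$ for all $i\le k$ with probability at least $e^{-\ell U/\beta}\ge e^{-\ell}$. Hence some point does so, except with probability $\delta/4$. If that point passes the test, then
$$f_1(\mu)\ge f_1(y)\ge f_2(y)\ge f_2(\mu).$$
Including the fallback, the error probability is at most $\delta$.

*Cost on the instance.* Call $i\le k$ *good* if $N\hat\mu_i^2\le4$. Each arm is good independently with probability at least $3/4$. By Hoeffding's inequality, at least $k/2$ arms are good, except with probability $e^{-k/8}$. Condition on such rewards.

Let $\theta=256\ell/k\le1$. Since $\beta\ge k$, each good arm satisfies
$$(-y_i)_+^2\le\frac8N+\frac{4\beta\xi_i}{N\ell}\le\frac{4\beta}{N\ell}(\xi_i+\theta).$$
The variables $\theta/(\xi_i+\theta)$ lie in $[0,1]$ and have mean at least $e^{-1}\theta\log(1+1/\theta)$. Their sum over good arms thus has mean at least
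$$\frac{k\theta}{2e}\log(1+1/\theta)\ge32\ell.$$
By the Chernoff bound, the sum is at least half its mean, except with probability $e^{-4\ell}$. In that case,
$$\sum_{i\le k}(-y_i)_+^{-2}\ \ge\ \frac{Nk\ell\log(1+1/\theta)}{16e\beta}\ \ge\ \frac{NkG}{4096\,e\beta}\ \ge\ 1.$$
Here we read $0^{-2}$ as $\infty$ and used $\log(1+x/256)\ge\log(1+x)/256$. So the point passes the test.

Since $M\le Ce^{2\ell}$ and $e^\ell\ge k^2$, the fallback is reached with probability at most $e^{-k/8}+Me^{-4\ell}\le C/k$.

The fallback stops at stage $j$ if all its intervals contain $0$ and their half-width is at most $\sqrt k/2$. The second condition holds once $2^j\ge CL/k$, and the first fails with probability at most $4^{-j}$. The fallback therefore uses at most $CL$ pulls and $CL$ evaluations in expectation.

In total, the expected number of evaluations is at most $Ce^{2\ell}$. Finally, $G\le k$ and $L\ge k^2$ give
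$$\mathbb E\,t(\delta)\le KN+CL/k\le CL/G.\qquad∎$$

## E Proof of Theorem 5

Write $T=T_{\rm CI}$. Fix an integer $p\ge11$, to be chosen in Step 6, and set $s=5p$. Throughout, $n$ is sufficiently large in terms of $p$ and $\mathcal A$. Put
$$h=p\lceil\log_2n\rceil,\qquad \nu=ph,\qquad \Lambda=2^hn^3\le n^{p+4},\qquad \ell=2\log\Lambda+2.$$
Then $G=G(\ell)=O(p\log n\log(2k))$.

Call the integers $1,\dots,\Lambda$ *entries*. Assign each *label* in $\{0,1\}^h$ to its own run of $n^3$ consecutive entries. Call $T/(4m),\,2T/(4m),\dots,T$ the *budgets*.

**Step 1: Levels.** For an action $a$ and a budget $B$, round every point of $R_a(B)$ down to multiples of $2^{-n}$. Let $c_a(B)$ be the largest value of $g_a$ at a rounded point. By monotonicity, $g_a\le c_a(B)$ on $R_a(B)$.

The number $c_a(B)$ is a rational with $O(n)$ bits. Indeed, its magnitude is $2^{O(n)}$, and its denominator divides $2^n$ times the product of the denominators in $\Gamma$ and $\mu$.

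Coordinates in $R_a(B)$ are at least $\sqrt{2/n}$, so rounding multiplies costs by less than $4/3$. If $\sum_aB_a\le3T/4$, the rounded maximizers therefore concatenate to a vector of cost less than $T$. That vector is infeasible in (2). Hence
$$\sum_aB_a\le\tfrac34T\quad\Longrightarrow\quad c_1(B_1)+c_b(B_b)<0\ \text{ for some }b\ne1.\tag{7}$$

**Step 2: Tables.** For each pair $(a,B)$, there are positive vectors $z^e\in\mathbb Q^{S_a}$, indexed by entries and with $O(n)$-bit coordinates, that have two properties.

- (T1) For every label and every $i\in S_a$, the average of $(z_i^e)^2/2$ over entries with that label is at most $9G/B$.
- (T2) Every orthant disjoint from $R_a(B)$ contains $z^e$ for fewer than $2k$ entries $e$.

To prove this, draw the $z^e$ independently from (4). By Lemma 2(i) and Hoeffding's inequality, a given average exceeds $4G/B$ with probability at most $\exp(-2n^3G^2/k^2)\le e^{-n/2}$. There are at most $2^hk$ averages, so with probability $1-o(1)$ none exceeds $4G/B$.

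Suppose that (T2) fails for some $2k$ entries. Order them so that the first $k$ attain their coordinatewise maximum $y$. Then $\{z<y\}$ is disjoint from $R_a(B)$, and the last $k$ vectors are at most $y$. For a fixed ordered tuple, condition on the first $k$ vectors. Lemma 2(ii) bounds the probability of this event by $e^{-\ell k}$. So (T2) fails with probability at most $\Lambda^{2k}e^{-\ell k}\le e^{-2}$.

Fix an outcome that avoids both failures, and round all coordinates up to multiples of $2^{-n}$. This preserves (T2). Each average becomes at most $8G/B+4^{-n}\le9G/B$. The coordinates are at most $\sqrt{4k/B}+1\le4n^{3/2}+1$, so they have $O(n)$ bits.

**Step 3: The game $\Gamma_\phi$.** Let $\phi$ be a nonempty 3-CNF formula on $\nu$ variables. We may assume that its clauses are nonempty and distinct, so there are at most $8\nu^3$ of them. Split the variables into $p$ blocks of $h$ bits.

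Take a prime $q\le n^3$, a tuple $u\in\{0,\dots,q-1\}^p$ and a clause $\kappa$. Let $I(q,u,\kappa)$ consist of the entries $e$ for which some block $j$ satisfies both of these conditions:

- $e\equiv u_j\pmod q$;
- the label of $e$, assigned to block $j$, makes a literal of $\kappa$ true.

This set is nonempty, because every label occurs in every residue class. Using the table for $(a,B)$, define
$$\Psi_{a,B}(r)=\max_q\ \min_u\ \max_\kappa\ \min_{e\in I(q,u,\kappa)}\ \|(z^e-r)_+\|_a,$$
$$g_a^\phi(r)=\min\Big\{g_a(r),\ \min_B\big[c_a(B)+\Psi_{a,B}(r)\big]\Big\}.$$

These functions correspond to a game $\Gamma_\phi$. For $a=1$, substituting $r=\mu-x$ turns $c+\|(z^e-r)_+\|_a$ into the maximum of the leaves $c$ and $x_i+(c+z^e_i-\mu_i)$, $i\in S_a$. For $a\ne1$, we substitute $r=x-\mu$ and negate. This exchanges minima and maxima, and gives the leaves $-c$ and $x_i-(c+z_i^e+\mu_i)$.

There are at most $4n^2$ pairs $(a,B)$, and each contributes $O(n^3\cdot n^{3p}\cdot\nu^3\Lambda)$ edges and $O(k\Lambda)$ leaves. Hence $\Gamma_\phi$ has size at most $n^{4p+11}\le n^s$. Given $\Gamma$, $\mu$, the levels and the tables, it can be built from $\phi$ in time $n^{O(p)}$.

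**Step 4: If $\phi$ is unsatisfiable, then $\Gamma_\phi$ computes $f$.** Suppose that $c+\Psi_{a,B}(r)<g_a(r)$ for some $a$, $B$ and $r$, where $c=c_a(B)$. We construct a satisfying assignment. Let
$$I^*=\{e:\ \|(z^e-r)_+\|_a<g_a(r)-c\}.$$
These are the entries whose vectors lie in the orthant $\{z<r+(g_a(r)-c)\mathbf 1\}$. By (3), $g_a>c$ on this orthant, so it is disjoint from $R_a(B)$. By (T2), $|I^*|<2k$.

The product of the pairwise differences of elements of $I^*$ has at most $2k^2\log_2\Lambda=O(pn^2\log n)$ prime factors. By Chebyshev's estimate, there are $\Omega(n^3/\log n)$ primes up to $n^3$. So the elements of $I^*$ have distinct residues modulo some prime $q\le n^3$.

Since $\Psi_{a,B}(r)<g_a(r)-c$, there is a tuple $u$ such that $I(q,u,\kappa)$ meets $I^*$ for every clause $\kappa$. Assign to block $j$ the label of the unique element of $I^*$ congruent to $u_j$, or an arbitrary label if there is none. This assignment satisfies every clause.

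**Step 5: If $\phi$ is satisfiable, then an early output of action 1 has probability at most $1/2$.** Set
$$t_0=\frac{TL}{144\,pG}.$$
Run $\mathcal A$ on $\Gamma_\phi$ with means $\mu$, and abort if it requests more than $t_0$ pulls. Let $\mathcal E$ be the event that it outputs action 1. Let $\bar N_i$ be the expected pull counts in this run, and put $t_a=\sum_{i\in S_a}\bar N_i$.

Let $B_a$ be the smallest budget that is at least $Tt_a/(2t_0)$. Since $\sum_at_a\le t_0$, we have $\sum_aB_a\le3T/4$. Take $b$ from (7).

Fix a satisfying assignment, and let $a\in\{1,b\}$. For each block $j$, apply (T1) to the label that the assignment gives to that block. This yields an entry $e_j$ with that label, in the table for $(a,B_a)$, such that
$$\sum_{i\in S_a}\bar N_i\frac{(z_i^{e_j})^2}2\le\frac{9Gt_a}{B_a}\le\frac{18Gt_0}T.$$
On $S_a$, let $z$ be the coordinatewise maximum of these $p$ vectors. Choosing $u_j=e_j\bmod q$ for each $q$ shows that $\Psi_{a,B_a}(z)=0$. Thus $g_a^\phi(z)\le c_a(B_a)$.

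Let $\lambda$ equal $\mu-z$ on $S_1$, $\mu+z$ on $S_b$, and $\mu$ elsewhere. By (7), action 1 is suboptimal in $\Gamma_\phi$ at $\lambda$. Hence $\mathbb P_\lambda(\mathcal E)\le\delta$. Moreover,
$$\sum_i\bar N_i\frac{(\mu_i-\lambda_i)^2}2\le\frac{36\,pGt_0}T=\frac L4.$$
Lemma 1 gives $\mathbb P_\mu(\mathcal E)\le1/2$.

**Step 6: Conclusion.** Suppose that $\mathbb E_\mu t(\delta)\le t_0/8$ on every game of size at most $n^s$ that computes $f$. For unsatisfiable $\phi$, Step 4 and Markov's inequality then give
$$\mathbb P_\mu(\mathcal E)\ge1-\tfrac18-\delta\ge\tfrac{13}{16}.$$
By Step 5, simulating the aborted run therefore distinguishes satisfiable from unsatisfiable formulas, with a constant gap in probability.

We have $L\le n^{5dp}$ and $t_0\le nL$, so the run takes $n^{O(dp)}$ steps. The Gaussian digits that it reads can be generated from random bits with polynomial overhead, up to total variation error $1/100$ for the whole run. This is done by evaluating the inverse distribution function to sufficient precision.

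The game $\Gamma$, the numbers $\mu$, $\delta$ and $\lfloor t_0\rfloor$, the identity of action 1, the levels and the tables do not depend on $\phi$. We hard-wire them. There are $2^{O(\nu^3)}$ formulas, so $O(\nu^3)$ repetitions let us fix random bits that succeed on all of them (Adleman 1978).

The result is a circuit for satisfiability on $\nu$ variables. Its size is at most $n^{C_{\mathcal A}dp}$, where $C_{\mathcal A}$ depends only on $\mathcal A$. Assumption 1 requires size at least $2^{\gamma\nu}\ge n^{\gamma p^2}$. Choosing $p>C_{\mathcal A}d/\gamma$ gives a contradiction.

Hence some game of size at most $n^s$ that computes $f$ has
$$\mathbb E_\mu t(\delta)>\frac{t_0}8=\frac{TL}{1152\,pG}.$$
Since $G=O(p\log n\log(2k))$, the theorem follows. ∎
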